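# A CHI-SQUARE LOWER BOUND FOR PROJECTION PURSUIT RANK TESTS, AND THEIR MOST FAVORABLE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The limiting null law of the projection pursuit Wilcoxon statistic in $R^d$ depends on the underlying distribution $P$, and can be estimated by a Dirichlet U-process. We ask how small this law can be. If $P$ gives no mass to hyperplanes, the standardized limit is stochastically at least $\chi_d$. For $d\ge2$ it has the law of $\chi_d$ exactly when, up to an affine map, $P$ is the uniform distribution on the sphere in $R^3$ or its projection onto a plane. If $P$ has a smooth, rapidly decreasing density, the ratio of the tail of the limit to the tail of $\chi_d$ tends to a constant that is at least $(3/(2\pi d))^{1/4}(2\sqrt3/\pi)^{(d-1)/2}$. Normal distributions show that this exponential rate is sharp. We also give lower bounds for the projection pursuit Cramér–von Mises and Kendall statistics.

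*Key words and phrases:* Archimedean distribution, Bayesian bootstrap, mixed discriminant, projection pursuit, U-process, waist inequality.

## 1. Introduction

The projection pursuit (PP) method turns a univariate statistic into a multivariate one by maximizing it over directions (Huber (1985)). Zhang (2001) studies PP versions of the Wilcoxon, Kendall, Lehmann and Cramér–von Mises tests. Their limiting null laws depend on the unknown distribution $P$, and he shows that Dirichlet U-processes estimate these laws consistently. Han (2022) treats general bootstrap weights and degenerate kernels. For a given smooth Gaussian limit, tail approximations are due to Hotelling (1939), Sun (1991) and Mikhaleva and Piterbarg (1996), among others.

These results treat one distribution at a time. The objective of this paper is to find out how small the limit can be as $P$ varies, and which distributions make it smallest. A PP rank statistic is bounded below by its value in one direction, so one might hope for small critical values when the data lie near a curve or in a few clusters. We show that this never happens for the Wilcoxon tests. If all projections of $P$ are continuous, the standardized bootstrap critical value is asymptotically at least the corresponding quantile of $\chi_d$, at every level. For $d\ge2$, only two affine types of distribution give the law $\chi_d$, one in the plane and one in $R^3$. Among smooth densities, the smallest far-tail probability exceeds that of $\chi_d$ by a factor that grows exponentially in $d$, and we determine the rate.

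Three earlier results are close to ours.

- Gordon's (1988) inequality, combined with the Borsuk–Ulam theorem, bounds the mean of the limit below by $E\chi_{d-1}$. This gives the order $\sqrt d$, but not a sharp bound for quantiles.
- Gromov's (2003) waist inequality has a version for odd maps, given by Akopyan and Karasev (2020). Our stochastic bound is a short deduction from it.
- Rahman, Virág and Vizer (2019), in work on sorting networks, show that the projections of the planar Archimedean distribution minimize a Dirichlet energy. In our setting this concerns the far tail when $d=2$.

Our characterization of equality and the sharp exponential rate need other arguments. For the rate we follow Busemann's (1953) scheme of combining the Blaschke–Petkantschin formula with an inequality for random determinants. The new step is to group the observations in triples, which produces exactly the metric of the Wilcoxon process.

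Section 2 states the main results, Section 3 applies them to Zhang's tests, and Section 4 contains the proofs. Throughout, limiting laws are taken as the sample size tends to infinity with $d$ fixed.

## 2. Lower Bounds for Limits of PP Rank Processes

Let $X$ have distribution $P$ on $R^d$. For $a$ in the unit sphere $S^{d-1}$, let $F^a$ be the distribution function of $a^\top X$.

**Condition 1.** $P$ gives no mass to any affine hyperplane; that is, every $F^a$ is continuous.

**Condition 2.** $P$ has an infinitely differentiable density $f$, and $f$ and all its derivatives decrease faster than any power of $\|x\|^{-1}$.

A *score* is a continuous, strictly increasing function $J$ on $(0,1)$ with $J(1-t)=-J(t)$ and $\int_0^1J^2=1$. Let $G$ be the isonormal process on $L^2(P)$, the centered Gaussian process with $EG(g)G(h)=P(gh)$. Put

$$\phi_a(x)=J(F^a(a^\top x)),\qquad T_{P,J}=\sup_{a\in S^{d-1}}|G(\phi_a)|. \tag{2.1}$$

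Suprema of Gaussian processes are taken over countable dense sets. For the Wilcoxon score $J(t)=\sqrt3(2t-1)$ we write $T_P$. The covariance $\rho_P(a,b)=P(\phi_a\phi_b)$ is then Spearman's correlation between $a^\top X$ and $b^\top X$. The law of $T_{P,J}$ is unchanged by invertible affine transformations of $X$.

We write $S\succeq T$ if $\mathbf P(S>u)\ge\mathbf P(T>u)$ for all $u$. The norm of a standard normal vector in $R^d$ is denoted by $\chi_d$, and $U$ is uniform on $(0,1)$.

**Theorem 2.1.** *Under Condition 1, $T_{P,J}\succeq\chi_d$ for every score $J$.*

**Theorem 2.2.** *Assume Condition 1 and $d\ge2$. Then $T_{P,J}$ has the law of $\chi_d$ if and only if $X$ is an invertible affine image of a spherically symmetric vector whose first coordinate has the law of $J(U)$.*

For normal scores, the bound is therefore attained in every dimension $d\ge2$, and exactly by the normal distributions. The Wilcoxon score behaves differently.

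**Definition 2.1.** The *Archimedean distributions* are the uniform distribution on $S^2\subset R^3$ and its projection onto $R^2$. The latter has density $(2\pi)^{-1}(1-\|x\|^2)^{-1/2}$ on the unit disc.

**Corollary 1.** *Assume Condition 1 and $d\ge2$. Then $T_P$ has the law of $\chi_d$ if and only if $d\in\{2,3\}$ and $P$ is an invertible affine image of an Archimedean distribution.*

The next theorem measures the gap in high dimensions. Let $\kappa=(2\sqrt3/\pi)^{1/2}\approx1.05$.

**Theorem 2.3.** *Assume Condition 2 and $d\ge2$. Then the limit*

$$V_P=\lim_{u\to\infty}\frac{\mathbf P(T_P>u)}{\mathbf P(\chi_d>u)}$$

*exists, and*

$$V_P\ge\max\Big\{1,\ \Big(\frac3{2\pi d}\Big)^{1/4}\kappa^{d-1}\Big\}. \tag{2.2}$$

*If $P$ is normal, then $V_P=\kappa^{d-1}$. Consequently $(\inf_PV_P)^{1/d}\to\kappa$ as $d\to\infty$, the infimum being over the distributions that satisfy Condition 2.*

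Thus, in the far tail, the normal distribution is most favorable up to a factor $(2\pi d/3)^{1/4}$. We do not identify an exact minimizer for $d\ge4$.

**Remark 1.** Standard entropy bounds show that Theorem 2.1 gives the right order for every $P$ satisfying Condition 1. For the Wilcoxon score, $\phi_a(x)=\sqrt3\,E\operatorname{sgn}a^\top(x-X)$. With $X'$ an independent copy of $X$, Jensen's inequality gives

$$P(\phi_a-\phi_b)^2\le12\,\mathbf P\{\operatorname{sgn}a^\top(X-X')\ne\operatorname{sgn}b^\top(X-X')\}.$$

Half-spaces through the origin have VC dimension $d$. By Haussler (1995), the covering numbers of $\{\phi_a\}$ are at most $(C/\epsilon)^{2d}$ for $0<\epsilon\le2$. Dudley's (1967) bound then gives $ET_P\le C'\sqrt d$, with $C$ and $C'$ universal.

## 3. Hypothesis Testing in High-Dimensional Spaces

For a kernel $h$ of order two, let $U_nh$ be the U-statistic based on $X_1,\dots,X_n$. The Dirichlet U-process is

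$$D_{n,v}h=\sqrt n\Big(\sum_{i\ne j}v_iv_jh(X_i,X_j)-U_nh\Big),$$

where $(v_1,\dots,v_n)$ is uniform on the simplex and independent of the data. All the convergence statements used below are from Section 3 of Zhang (2001).

### 3.1. Tests of location

The one-sample test uses the kernels $h^a(x,y)=I\{a^\top(x+y)>0\}$, and $P$ is symmetric about the origin under the null hypothesis. The two-sample test uses observations $X_i=(\xi_i,\eta_i)$ and the kernels

$$h^a(X_1,X_2)=I\{a^\top\xi_1<a^\top\eta_2\}+I\{a^\top\xi_2\le a^\top\eta_1\}.$$

Its null hypothesis is that the two independent samples have a common distribution $P$.

Let $\sigma^2=1/3$ in the first case and $\sigma^2=2/3$ in the second. Under the null hypothesis and Condition 1, $D_n=\sup_a\sqrt n|U_nh^a-Eh^a|$ converges in distribution to $\sigma T_P$. So does $\sup_a|D_{n,v}h^a|$, conditionally on almost every sample.

Let $c_n(\alpha)$ be the conditional upper $\alpha$-quantile of $\sup_a|D_{n,v}h^a|/\sigma$, and let $\chi_{d,\alpha}$ be the upper $\alpha$-quantile of $\chi_d$.

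**Proposition 1.** *In either problem, assume the null hypothesis and Condition 1, and let $0<\alpha<1$.*

(i) *Almost surely, $\liminf_nc_n(\alpha)\ge\chi_{d,\alpha}$.*

(ii) *The test that rejects when $D_n/\sigma>\chi_{d,\alpha}$ has limiting size at least $\alpha$. If $d\ge2$ and Condition 2 holds, this size is $(V_P+o(1))\alpha$ as $\alpha\to0$.*

### 3.2. Test of a multivariate distribution

The PP Cramér–von Mises statistic and its Bayesian bootstrap have the null limit

$$\hat M=\sup_a\int_0^1B_a(t)^2\,dt,\qquad B_a(t)=G\big(I\{F^a(a^\top\cdot)\le t\}-t\big).$$

**Proposition 2.** *Under Condition 1, $\hat M\succeq\chi_d^2/\pi^2$.*

In contrast, the limit of the ordinary multivariate Cramér–von Mises statistic has mean $\int F(1-F)\,dF\le1/4$ in every dimension, where $F$ is the distribution function of $P$.

### 3.3. Test of independence

Let $\xi\in R^{d_1}$ and $\eta\in R^{d_2}$ be independent, with distributions $P$ and $Q$. The PP Kendall statistic is $\sqrt n$ times the largest absolute sample Kendall correlation between $a^\top\xi$ and $b^\top\eta$, over unit vectors $a$ and $b$. It and its Bayesian bootstrap have the limit $(2/3)T_{P,Q}$. Here $T_{P,Q}=\sup_{a,b}|W(a,b)|$, where $W$ is a centered Gaussian field with

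$$EW(a,b)W(a',b')=\rho_P(a,a')\rho_Q(b,b').$$

Let $\Lambda$ be the largest singular value of a $d_1\times d_2$ matrix of independent standard normal variables. This is the null limit associated with Roy's largest root test.

**Proposition 3.** *Suppose that $P$ and $Q$ satisfy Condition 1.*

(i) *$T_{P,Q}\succeq\chi_{\max(d_1,d_2)}$. If $d_2=1$, then $T_{P,Q}$ has the law of $T_P$.*

(ii) *If $d_1,d_2\ge2$ and both distributions satisfy Condition 2, then*

$$\lim_{u\to\infty}\mathbf P(T_{P,Q}>u)/\mathbf P(\Lambda>u)=V_PV_Q\ge1.$$

(iii) *If both distributions are affine images of scale mixtures of the standard normal distribution, then $T_{P,Q}\succeq\Lambda$.*

We do not know whether the conclusion of (iii) holds under Condition 1 alone.

### 3.4. Test of dispersion

The preceding bounds rest on the relation $\phi_{-a}=-\phi_a$. The kernel of the PP Lehmann test,

$$h^a(X_1,X_2)=I\{|a^\top(\xi_1-\xi_2)|>|a^\top(\eta_1-\eta_2)|\},$$

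is instead even in $a$. Its null limit $L_P$ has no lower bound that grows with $d$.

**Proposition 4.** *There is a constant $c>0$ such that, for every $d$, some sequence of spherically symmetric distributions $P_k$ with densities on $R^d$ satisfies $L_{P_k}\to c\chi_1$ in distribution.*

## 4. Proofs of Main Results

We use four known results.

**(A) Waist inequality** (Akopyan and Karasev (2020, Theorem 4.1)). Let $g:S^n\to R^k$ be continuous and odd, with $k\le n$. For every $t>0$, the geodesic $t$-neighborhood of $g^{-1}(0)$ has at least the volume of the $t$-neighborhood of an equatorial $S^{n-k}$.

**(B) Gaussian tails** (Mikhaleva and Piterbarg (1996)). Let $\phi$ be a smooth injective immersion of a compact $m$-dimensional manifold without boundary into the unit sphere of a Hilbert space. Let $\operatorname{Vol}(\phi)$ be the volume of the induced metric, and let $G$ be isonormal. As $u\to\infty$,

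$$\mathbf P(\sup G(\phi)>u)\sim\operatorname{Vol}(\phi)(2\pi)^{-(m+1)/2}u^{m-1}e^{-u^2/2}.$$

**(C) Blaschke–Petkantschin formula** (Schneider and Weil (2008, Theorem 7.2.1)). Let $m=d-1$, and let $da$ be surface measure on $S^{d-1}$. For measurable $p\ge0$ on $(R^d)^m$,

$$\int p=\frac12\int_{S^{d-1}}\int_{(a^\perp)^m}p(w_1,\dots,w_m)\,|\det(w_1,\dots,w_m)|\,dw\,da,$$

where the determinant is taken in $a^\perp$.

**(D) Alexandrov's inequality** (Schneider (2014, Section 5.5)). The mixed discriminant $\mathcal D$ is the symmetric multilinear form on symmetric $m\times m$ matrices with $\mathcal D(A,\dots,A)=\det A$. It satisfies

$$m!\,\mathcal D(y_1y_1^\top,\dots,y_my_m^\top)=\det(y_1,\dots,y_m)^2.$$

On positive semidefinite matrices it is nonnegative, and

$$\mathcal D(A,B,A_3,\dots,A_m)^2\ge\mathcal D(A,A,A_3,\dots,A_m)\,\mathcal D(B,B,A_3,\dots,A_m).$$

**Lemma 1.** *Let $a\mapsto\phi_a$ be a continuous odd map from $S^{d-1}$ to the unit sphere of a Hilbert space $H$, and let $T=\sup_a|G(\phi_a)|$ with $G$ isonormal. Then $T\succeq\chi_d$. If the two laws are equal, then the range of $\phi$ is the unit sphere of a $d$-dimensional subspace.*

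**Proof.** First let $H=R^k$. Extend $\phi$ to a continuous odd map $\Phi$ on $R^d$ by $\Phi(ra)=r\phi_a$ for $r\ge0$. For $\epsilon>0$, the odd map $(x,y)\mapsto\epsilon y-\Phi(x)$ from $S^{d+k-1}$ to $R^k$ has the zero set

$$Z_\epsilon=\{(\epsilon a,\phi_a)/\sqrt{1+\epsilon^2}:a\in S^{d-1}\}.$$

Let $\theta$ be uniform on $S^{d+k-1}$. The cosine of its distance from $Z_\epsilon$ is $\max_{z\in Z_\epsilon}\theta^\top z$. The cosine of its distance from $S^{d-1}\times\{0\}$ is $\|(\theta_1,\dots,\theta_d)\|$. By (A), the first cosine is stochastically at least the second. Multiplying both by an independent copy of $\chi_{d+k}$ gives

$$\max_a\frac{\epsilon N^\top a+G(\phi_a)}{\sqrt{1+\epsilon^2}}\succeq\chi_d,$$

where $N$ is standard normal in $R^d$. Letting $\epsilon\to0$ gives $T\succeq\chi_d$.

For general $H$, the range of $\phi$ is compact. Given $0<\delta<1$, there is therefore an orthogonal projection $\Pi$ of finite rank with $\|\Pi\phi_a\|\ge1-\delta$ for all $a$. The processes $G(\Pi\phi_a)$ and $G(\phi_a-\Pi\phi_a)$ are independent. Anderson's (1955) inequality, applied to increasing finite sets of directions, and the case already proved give

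$$T\succeq\sup_a|G(\Pi\phi_a)|\ge(1-\delta)\sup_a\big|G(\Pi\phi_a/\|\Pi\phi_a\|)\big|\succeq(1-\delta)\chi_d.$$

Now let $\delta\to0$.

Suppose that the laws are equal, and let $H_0$ be the span of the $\phi_a$. If $d+1$ of the $\phi_a$ were linearly independent, the corresponding Gaussian vector would have a bounded density. This would give $\mathbf P(T\le u)=O(u^{d+1})$ as $u\to0$, whereas $\mathbf P(\chi_d\le u)$ is of exact order $u^d$. Hence $\dim H_0\le d$.

By the Borsuk–Ulam theorem, for any $d-1$ vectors there is a $\phi_a$ orthogonal to all of them. Thus $\dim H_0=d$. For a unit vector $v\in H_0$, apply the same fact to a basis of $H_0\cap v^\perp$. It gives $\phi_a=\pm v$ for some $a$, so $v$ is in the range of $\phi$. ∎

Under Condition 2, let $f^a$ be the density of $a^\top X$. When $f^a(t)>0$, let $\nu_{a,t}$ be the distribution on $a^\perp$ with density $y\mapsto f(ta+y)/f^a(t)$. Denote its mean by $\mu_a(t)$ and its covariance matrix by $C_a(t)$. Integrals in $t$ are over $\{f^a>0\}$. Define the following matrix on $a^\perp$:

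$$A(a)=\int f^a(t)^3C_a(t)\,dt. \tag{4.1}$$

**Lemma 2.** *Assume Condition 2 and $d\ge2$. For the Wilcoxon score, $a\mapsto\phi_a$ is a smooth injective immersion into $L^2(P)$, with induced metric $12A(a)$.*

**Proof.** Locally choose an orthogonal matrix $O_a$, smooth in $a$, with first column $a$. Then $F^a(t)=\int_{z_1\le t}f(O_az)\,dz$. Hence $F^a(t)$ is smooth in $(a,t)$, and each of its derivatives is bounded. Every derivative of $\phi_a(x)$ in $a$ is therefore bounded by a polynomial in $\|x\|$. This proves smoothness as a map into $L^2(P)$.

Differentiate $F^a(a^\top x)=\int I\{a^\top(z-x)\le0\}f(z)\,dz$ in a direction $b\perp a$. With $t=a^\top x$, the derivative is

$$\int_{a^\top z=t}b^\top(x-z)f(z)\,dz=f^a(t)\,b^\top(x-\mu_a(t)).$$

Since $\phi_a=\sqrt{12}\,(F^a(a^\top\cdot)-1/2)$, the derivative of $\phi_a$ has squared norm $12\,b^\top A(a)b$.

When $a$ and $b$ are linearly independent, $(a^\top X,b^\top X)$ has a density, so $b^\top X$ is not a function of $a^\top X$. This shows that $A(a)$ is positive definite. It also shows that $\phi_a\ne\phi_b$ for unit vectors $b\ne\pm a$. Finally, $\phi_{-a}=-\phi_a\ne\phi_a$. ∎

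**Lemma 3.** *Assume Condition 2, and write $m=d-1=2k+e\ge1$ with $e\in\{0,1\}$. Then*

$$\int_{S^{d-1}}\sqrt{\det A(a)}\,da\ge\frac2{\sqrt{3^k2^em!}}.$$

**Proof.** Take $k$ independent triples of independent observations from $P$. From each triple $(X_1,X_2,X_3)$ form the differences $X_2-X_1$ and $X_3-X_1$. If $e=1$, add the difference of one further independent pair. We apply (C) to the joint density of these $m$ vectors.

The two differences from a triple have the density $p_3(v,w)=\int f(x)f(x+v)f(x+w)\,dx$. Write $x=ta+y$ with $y\in a^\perp$. For measurable $g\ge0$,

$$\int_{(a^\perp)^2}g(v,w)p_3(v,w)\,dv\,dw=\int f^a(t)^3\,Eg(Y_2-Y_1,Y_3-Y_1)\,dt,$$

where the $Y_i$ are independent with distribution $\nu_{a,t}$. The corresponding formula for a pair has the weight $f^a(s)^2$. Thus (C) gives

$$2=\int_{S^{d-1}}\int E|\Delta|\ \prod_{i=1}^kf^a(t_i)^3\,dt_i\ \big[f^a(s)^2\,ds\big]\,da. \tag{4.2}$$

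Here $\Delta$ is the determinant of the $m$ differences, when the $i$th triple is drawn from $\nu_{a,t_i}$ and the pair from $\nu_{a,s}$. Terms in square brackets are present only if $e=1$.

We next compute $E\Delta^2$. Centering the vectors within each group does not change $\Delta$. For any alternating bilinear form $\beta$,

$$\beta(Y_2-Y_1,Y_3-Y_1)=\beta(Y_1,Y_2)+\beta(Y_2,Y_3)+\beta(Y_3,Y_1).$$

For centered i.i.d. vectors the three terms are uncorrelated, so the second moment of the sum is $3E\beta(Y_1,Y_2)^2$. Similarly, the pair contributes a factor $2$. Apply this to each group in turn, conditionally on the others. The identity in (D) and multilinearity then give

$$E\Delta^2=3^k2^em!\ \mathcal D\big(C_a(t_1),C_a(t_1),\dots,C_a(t_k),C_a(t_k),[C_a(s)]\big). \tag{4.3}$$

Substitute $E|\Delta|\le(E\Delta^2)^{1/2}$ in (4.2). Fix all but two arguments of $\mathcal D$ at positive semidefinite values. By (D), the function $C\mapsto\mathcal D(C,C,\dots)^{1/2}$ is superadditive on positive semidefinite matrices. It is also continuous and homogeneous of degree one, and hence concave. Jensen's inequality gives

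$$\int f^a(t)^3\,\mathcal D(C_a(t),C_a(t),\dots)^{1/2}\,dt\le\mathcal D(A(a),A(a),\dots)^{1/2}.$$

Use this successively for $t_1,\dots,t_k$. If $e=1$, the Cauchy–Schwarz inequality, $\int f^a=1$ and linearity in the last argument give

$$\int f^a(s)^2\,\mathcal D(\dots,C_a(s))^{1/2}\,ds\le\mathcal D(\dots,A(a))^{1/2}.$$

All the arguments have now been replaced by $A(a)$. Therefore $2\le(3^k2^em!)^{1/2}\int\sqrt{\det A(a)}\,da$. ∎

The last lemma is needed only for Proposition 3(iii). The symbol $\circ$ denotes the entrywise product. After (4.4), the argument is that of Royen (2014; 2015, proof of Theorem 4).

**Lemma 4.** *Let $\Sigma_0$ be an $r\times r$ covariance matrix, let $C_1,C_2,\dots$ be correlation matrices, and let $w_j\ge0$ sum to one. Put $\Sigma_1=\sum_jw_j\,\Sigma_0\circ C_j\circ C_j$. If $Z^0\sim N(0,\Sigma_0)$ and $Z^1\sim N(0,\Sigma_1)$, then $\max_i|Z^1_i|\succeq\max_i|Z^0_i|$.*

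**Proof.** Adding $\epsilon I$ to $\Sigma_0$ adds $\epsilon I$ to $\Sigma_1$, so we may assume that $\Sigma_0$ is positive definite. Let $C$ be a correlation matrix and $B=\Sigma_0\circ C$. By the Schur product theorem,

$$\begin{pmatrix}B&I\\I&B^{-1}\end{pmatrix}\circ\begin{pmatrix}C&C\\C&C\end{pmatrix}$$

is positive semidefinite. Hence so is its Schur complement $B^{-1}\circ C-(B\circ C)^{-1}$. It follows that

$$\operatorname{tr}\{(B\circ C)^{-1}\Sigma_0\}\le\operatorname{tr}\{(B^{-1}\circ C)\Sigma_0\}=\operatorname{tr}(B^{-1}B)=r.$$

The map $M\mapsto\operatorname{tr}(M^{-1}\Sigma_0)$ is convex, and the hypotheses pass to principal submatrices. Therefore, for every nonempty index set $K$,

$$\operatorname{tr}(\Sigma_{1,K}^{-1}\Sigma_{0,K})\le|K|. \tag{4.4}$$

Let $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$. The function $\log\det\Sigma_{s,K}$ is concave in $s$, and by (4.4) its derivative at $s=1$ is nonnegative. Thus $\partial_s\det\Sigma_{s,K}\ge0$ on $[0,1]$.

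Let $F_s$ be the joint distribution function of the $Z_i^2/2$ when $Z\sim N(0,\Sigma_s)$. The function $F_s$ has Laplace transform $p_s(\lambda)^{-1/2}\prod_i\lambda_i^{-1}$, where

$$p_s(\lambda)=\det(I+\operatorname{diag}(\lambda)\Sigma_s)=1+\sum_{K\ne\emptyset}\det\Sigma_{s,K}\prod_{i\in K}\lambda_i.$$

The transform of $F_0-F_1$ is therefore

$$\frac12\int_0^1\sum_{K\ne\emptyset}(\partial_s\det\Sigma_{s,K})\,p_s(\lambda)^{-3/2}\prod_{i\notin K}\lambda_i^{-1}\,ds.$$

Now $p_s^{-3/2}$ is the transform of the law of a sum of three independent copies of $(Z_i^2/2)_i$. Also, $\prod_{i\notin K}\lambda_i^{-1}$ is the transform of Lebesgue measure on a face of the positive orthant. The display is thus the transform of a nonnegative measure. Uniqueness of transforms and right continuity give $F_0\ge F_1$. ∎

**Proof of Theorem 2.1.** By Condition 1, $F^a(a^\top X)$ is uniform, so $P\phi_a^2=1$. Also $F^{-a}(-a^\top x)=1-F^a(a^\top x)$, so $\phi_{-a}=-\phi_a$.

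If $a_j\to a$, dominated convergence and Condition 1 give $F^{a_j}(a_j^\top x)\to F^a(a^\top x)$ for every $x$. Hence $\phi_{a_j}\to\phi_a$ almost everywhere. Since the norms are equal, the convergence also holds in $L^2(P)$. Lemma 1 applies. ∎

**Proof of Theorem 2.2.** If $X$ is spherically symmetric and its first coordinate has the law of $J(U)$, then $\phi_a(X)=a^\top X$ and $EXX^\top=I$. Hence $T_{P,J}$ has the law of $\chi_d$. Affine invariance completes the proof of sufficiency.

Conversely, suppose that the laws are equal. By Lemma 1, the $\phi_a(X)$ span a space of dimension $d$. Let the coordinates of $Y$ be an orthonormal basis of this space. Then $\phi_a(X)=\psi(a)^\top Y$ almost surely, where $\psi$ maps $S^{d-1}$ continuously onto itself.

Every unit projection of $Y$ has the law of $J(U)$. Thus $Y$ is spherically symmetric, gives no mass to hyperplanes, and satisfies $\|Y\|\le R$, where $R=\sup J\le\infty$. Composing the quantile function of $F^a$ with $J^{-1}$ gives a finite, strictly increasing function $q_a$ on $(-R,R)$ such that

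$$a^\top X=q_a(\psi(a)^\top Y)\quad\text{almost surely}. \tag{4.5}$$

Choose a finite $r\le R$ for which the event $B=\{\|Y\|\le r\}$ has positive probability. We claim that $X$ is bounded on $B$. For the first two coordinate vectors $e_1,e_2$, each open set $\{a:\|\psi(a)-e_i\|<0.1\}$ is nonempty, and so contains a basis of $R^d$. Fix these two bases. On $B$, at least one of $|e_1^\top Y|$ and $|e_2^\top Y|$ is at most $r/\sqrt2$. Hence $|\psi(a)^\top Y|\le0.9r<R$ for all $a$ in one of the bases, and the claim follows from (4.5).

We can therefore define $L=E(YX^\top I_B)$. By (4.5) and spherical symmetry,

$$La=c(a)\psi(a),\qquad c(a)=E\big[e_1^\top Y\{q_a(e_1^\top Y)-q_a(0)\}I_B\big]>0.$$

In particular $L$ is invertible. Put $\tilde X=(L^\top)^{-1}X$. Then (4.5) says that, for every unit vector $v$, the variable $v^\top\tilde X$ is an increasing function of $v^\top Y$.

Let $(\tilde X_i,Y_i)$, $1\le i\le4$, be independent copies of $(\tilde X,Y)$. Almost surely,

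$$v^\top(\tilde X_i-\tilde X_j)\cdot v^\top(Y_i-Y_j)\ge0$$

for all $v$ in a countable dense set, and hence for all $v$. This forces $\tilde X_i-\tilde X_j=\lambda_{ij}(Y_i-Y_j)$ for some scalar $\lambda_{ij}$.

Almost surely no three of the $Y_i$ are collinear. Adding the relations around a triangle shows that its three scalars agree. Hence $\lambda_{12}=\lambda_{23}=\lambda_{34}$. But $\lambda_{12}$ and $\lambda_{34}$ are independent, so they equal a constant $\lambda$. Thus $\tilde X-\lambda Y$ is constant, and $\lambda\ne0$ by Condition 1. ∎

**Proof of Corollary 1.** Here $J(U)$ is uniform on $[-\sqrt3,\sqrt3]$. A spherically symmetric $Y$ with this marginal satisfies $d=E\|Y\|^2\le3$. For $d=2$ and $d=3$, Archimedes' theorem on the areas of spherical zones shows that the Archimedean distribution, scaled by $\sqrt3$, has this marginal. The Cramér–Wold theorem shows that no other spherically symmetric distribution does. Apply Theorem 2.2. ∎

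**Proof of Theorem 2.3.** Let $m=d-1$, and let $\omega=2\pi^{d/2}/\Gamma(d/2)$ be the area of $S^{d-1}$. By oddness, $T_P=\sup_aG(\phi_a)$. Apply (B) to the map in Lemma 2 and to the identity map of $S^{d-1}$. This shows that $V_P$ exists and

$$V_P=\frac{12^{m/2}}\omega\int_{S^{d-1}}\sqrt{\det A(a)}\,da. \tag{4.6}$$

Theorem 2.1 gives $V_P\ge1$.

In Lemma 3 we have $3^k2^e\le(2/\sqrt3)3^{m/2}$. The duplication formula gives $m!=2^m\Gamma(d/2)\Gamma((d+1)/2)/\sqrt\pi$. Hence

$$V_P^2\ge\frac{\sqrt3}2\cdot\frac{4\cdot12^m}{3^{m/2}\,m!\,\omega^2}=\frac{\sqrt3}2\cdot\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\Big(\frac{2\sqrt3}\pi\Big)^m.$$

Since $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$, the right side is at least $(3/(2\pi d))^{1/2}\kappa^{2m}$. This proves (2.2).

For the standard normal distribution, $C_a(t)=I$ and $\int(f^a)^3=1/(2\pi\sqrt3)$. Thus $12A(a)=\kappa^2I$, and (4.6) gives $V_P=\kappa^m$. Other normal distributions follow by affine invariance. ∎

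**Proof of Proposition 1.** Let $u<\chi_{d,\alpha}$. By conditional weak convergence and Theorem 2.1, almost surely

$$\limsup_n\mathbf P\big(\sup_a|D_{n,v}h^a|/\sigma\le u\mid X_1,\dots,X_n\big)\le\mathbf P(T_P\le u)<1-\alpha.$$

This gives (i). The law of $T_P$ is continuous, being that of the norm of a nonzero tight centered Gaussian element. The limiting size in (ii) is therefore $\mathbf P(T_P>\chi_{d,\alpha})$, and Theorems 2.1 and 2.3 apply. ∎

**Proof of Proposition 2.** For the score $J(t)=-\sqrt2\cos\pi t$, linearity of $G$ gives

$$\int_0^1B_a(t)\sqrt2\sin(\pi t)\,dt=-G(\phi_a)/\pi.$$

By the Cauchy–Schwarz inequality, $\hat M\ge T_{P,J}^2/\pi^2$. Apply Theorem 2.1. ∎

**Proof of Proposition 3.** For fixed $b$, the field $W(\cdot,b)$ has covariance $\rho_P$, and similarly with the roles of the arguments reversed. Also $W(a,-b)=-W(a,b)$. These facts and Theorem 2.1 give (i).

For (ii), let $\phi^P$ and $\phi^Q$ be the two Wilcoxon maps. Represent $W(a,b)$ as $G(\phi^P_a\otimes\phi^Q_b)$, with $G$ isonormal on $L^2(P\times Q)$. Identify $(a,b)$ with $(-a,-b)$. By Lemma 2, the tensor product map is a smooth injective immersion of the resulting manifold. A map into a unit sphere is orthogonal to its derivatives, so the induced metric is the product metric. Its volume is $\operatorname{Vol}(\phi^P)\operatorname{Vol}(\phi^Q)/2$. The variable $\Lambda$ arises in the same way from the map $a\otimes b$. Now apply (B) and (4.6).

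For (iii), we may assume that $\xi=SN$, where $N$ is standard normal and $S>0$ is independent of $N$. Given $S$, the variable $\phi^P_a(\xi)$ is a bounded odd function of $a^\top N$, and the function does not depend on $a$. Its Hermite expansion gives

$$\rho_P(a,a')=\sum_{k\ge0}c_k(a^\top a')^{2k+1},\qquad c_k\ge0,\quad\sum_kc_k=1.$$

The same holds for $Q$, with coefficients $c'_l$. The covariance of $W$ is therefore

$$(a^\top a')(b^\top b')\sum_{k,l}c_kc'_l\{(a^\top a')^k(b^\top b')^l\}^2.$$

The factor before the sum is the covariance of the field defining $\Lambda$. On any finite index set, each kernel in braces is a correlation matrix. Apply Lemma 4, and let the finite sets increase to a dense set. ∎

**Proof of Proposition 4.** Let $P_k$ be the law of $e^{kU}\Theta$, where $\Theta$ is uniform on $S^{d-1}$ and independent of $U$. Write $\xi_i=e^{kU_i}\Theta_i$ and $\eta_i=e^{kU_i'}\Theta_i'$. For fixed $a$, almost surely $k^{-1}\log|a^\top(\xi_1-\xi_2)|\to\max(U_1,U_2)$. Hence $h^a$ converges in $L^2$ to

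$$h^0=I\{\max(U_1,U_2)>\max(U_1',U_2')\}.$$

By rotation invariance the $L^2$ distance does not depend on $a$, so the convergence is uniform in $a$.

We have $L_{P_k}=\sup_a|W_k(a)|$, where the centered Gaussian field $W_k$ has the covariance of the variables $2E(h^a\mid X_1)$. Its index set has canonical diameter tending to zero. The sets $\{(v,w):|a^\top v|>|a^\top w|\}$ form a VC class, so the covering numbers have a polynomial bound that does not depend on $k$. Dudley's bound gives $E\sup_{a,b}|W_k(a)-W_k(b)|\to0$.

Thus $L_{P_k}\to c\chi_1$ in distribution, with $c^2=4\operatorname{Var}E(h^0\mid U_1,U_1')$. This constant does not depend on $d$. It is positive because the conditional expectation is near $1$ when $(U_1,U_1')$ is near $(1,0)$, and near $0$ when $(U_1,U_1')$ is near $(0,1)$. ∎
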